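\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Learning stochastic Volterra equations from four paths]{Learning stochastic Volterra equations:\\ four paths suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

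\begin{document}

\begin{abstract}
Neural stochastic Volterra equations are trained on sample paths observed together with their driving noise. We ask how many such paths are needed. For scalar equations with an unknown initial curve, two unknown and possibly singular kernels, and unknown analytic coefficients, the answer is four. Almost surely, every model that nearly satisfies the equation along four paths is close to the true model, at a H\"older rate and up to an explicit symmetry. Three paths allow at best a logarithmic rate, and two do not determine the equation. In contrast, a loss that compares simulated and observed paths can be driven to zero by a wrong model on any finite training set.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic Volterra equations (SVEs) describe random systems that feel their past through convolution kernels. They include stochastic differential equations, randomly forced oscillators and models of rough volatility, see e.g. \cite{ALP19,ER19}. In applications, often neither the kernels nor the coefficients are known.

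Bergerhausen, Pr\"omel and Scheffels \cite{BPS} proposed to represent all these functions by neural networks, and to fit them to sample paths given together with their initial values and Brownian motions. In most of their experiments, a small training loss comes with a small test loss. Their theoretical justification is a stability theorem: close parameters produce close solutions. Learning requires the converse, on the finitely many paths of the training set and for parameters chosen after seeing these paths.

In this paper, we therefore ask: \textit{does a finite training set determine an SVE, and how large must it be?} There are five unknown functions and the time horizon is fixed, so one might expect that the number of paths has to tend to infinity. We show that four paths suffice, if the loss measures the defect in the equation along the observed paths. Up to a three-parameter symmetry, the parameter error is then at most a constant times a power of the loss, simultaneously for all models in a nonparametric class (Theorem~\ref{thm:four}). The number four is optimal, even if the coefficients are known (Theorem~\ref{thm:fewer}). The choice of the loss is essential: if simulated and observed paths are compared, any finite training set can be memorized by an arbitrarily small change of the initial curve (Proposition~\ref{prop:memory}).

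The closest results known to us are of two kinds. Nonparametric results let the sample size grow. For instance, Neuman and Zhang \cite{NZ23} estimate one possibly singular kernel in a linear model with unobserved noise, at a polynomial rate in the number of episodes. Results with a fixed number of observations are parametric. Sontag \cite{Son02} showed that $2r+1$ generic experiments identify an analytic differential equation with $r$ parameters; see \cite{WS26} for a recent counterpart using random features. Joint identification of a kernel and a nonlinearity is also studied for Hammerstein systems, for example with a finite basis for the nonlinearity \cite{RBH15}. We know of no earlier result that recovers the kernels and coefficients of an SVE from a fixed number of paths.

To recover the kernels, we use the classical approach to multichannel deconvolution through a B\'ezout identity, see \cite{Hor67,CW94}. The work lies in proving that four random paths satisfy its hypothesis, and in first identifying the coefficients while the kernels are still unknown. For the latter we combine a leave-one-out argument with an anticoncentration estimate at many frequencies.

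\smallskip

\noindent\textbf{Organization of the paper:} Section~\ref{sec:main} contains the setting and the results. Section~\ref{sec:examples} applies them to the test equations of \cite{BPS}. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Learning from finitely many paths}\label{sec:main}

Let $T\in(0,\infty)$, let $B$ be a one-dimensional Brownian motion, and let $\xi$ be an independent initial value. We consider a continuous, possibly weak, solution of the scalar SVE
\begin{equation}\label{eq:SVE}
X_t=\xi g(t)+\int_0^tK_\mu(t-s)\mu(X_s)\dd s+\int_0^tK_\sigma(t-s)\sigma(X_s)\dd B_s,\quad t\in[0,T],
\end{equation}
with parameter $\theta=(g,K_\mu,K_\sigma,\mu,\sigma)$. The data are independent copies $(\xi^i,B^i,X^i)$ of $(\xi,B,X)$. We fix a nondegenerate compact interval $J$ and write $\Omega_n$ for the event that $X^1,\dots,X^n$ stay in $J$.

\subsection{Models and training loss}

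Functions of time vanish on $(-\infty,0)$, convolution is denoted by $*$, and $\|\cdot\|_p$ is the norm of $L^p(0,T)$. Fix $\gamma\in(0,\frac12]$ and $L\geq1$, and put
\begin{align*}
|k|_\gamma&:=\|k\|_1+\sup_{0<h\leq T}h^{-\gamma}\|k-k(\cdot-h)\|_1,\\
\cA&:=\{f\in C^\infty(J;\R):\ \|f^{(l)}\|_J\leq L^{l+1}l!\text{ for all }l\geq0\},
\end{align*}
where $\|\cdot\|_J$ is the supremum norm on $J$. The class of models is
\[
\Theta:=\big\{\tilde\theta=(\tilde g,\tilde K_\mu,\tilde K_\sigma,\tilde\mu,\tilde\sigma):\ |\tilde g|_\gamma,|\tilde K_\mu|_\gamma,|\tilde K_\sigma|_\gamma\leq L,\ \ \tilde\mu,\tilde\sigma\in\cA\big\}.
\]
The norm $\|\tilde\theta\|$ is the sum of the $L^1$-norms of the first three components and the $C^4(J)$-norms of the last two. Kernels satisfying \cite[Assumption~2.1(i)]{BPS} have finite norm $|\cdot|_\gamma$. Any five networks with the LipSwish activation used there form an element of $\Theta$ if $L$ is large.

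Since $\tilde\sigma$ will depend on the data, we need stochastic integrals for all integrands at once. We extend functions $f\in C^4(J)$ to periodic $C^4$-functions by a fixed bounded linear operator and expand them in the Fourier basis:
\begin{equation}\label{eq:fourier}
f=\sum_{l\in\mathbb Z}f_le_l,\qquad|f_l|\leq C(1+|l|)^{-4}\|f\|_{C^4(J)}.
\end{equation}
Then $M^i(f):=\sum_lf_l\int_0^\cdot e_l(X^i_s)\dd B^i_s$ is a version of $\int_0^\cdot f(X^i_s)\dd B^i_s$. By Doob's inequality, $\|M^i(f)\|_\infty\leq C\|f\|_{C^4(J)}$ for all $f$, with one finite random constant.

We insert the data into the equation with parameter $\tilde\theta$ and integrate once in time. This gives the \textit{residuals} and the \textit{training loss}
\begin{equation}\label{eq:loss}
r^i(\tilde\theta):=1*\big(X^i-\xi^i\tilde g-\tilde K_\mu*\tilde\mu(X^i)\big)-\tilde K_\sigma*M^i(\tilde\sigma),\qquad\cL_n(\tilde\theta):=\max_{i\leq n}\|r^i(\tilde\theta)\|_\infty.
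\end{equation}
Training with such a loss is known as teacher forcing, or as the equation error method. On $\Omega_n$, the loss is Lipschitz continuous on $\|\cdot\|$-bounded sets, and $\cL_n(\theta)=0$ by the stochastic Fubini theorem.

Some parameters cannot be distinguished by any data. For $\lambda\in\R$ and $k\in L^1(0,T)$, let $k^\lambda$ be the solution of $k^\lambda+\lambda K_\mu*k^\lambda=k$. It satisfies $k^\lambda=k-\lambda K_\mu^\lambda*k$ and depends analytically on $\lambda$, see \cite[Chapter~2]{GLS90}. For $a,b\neq0$, set
\[
\theta^{a,b,\lambda}:=\big(g^\lambda,\ K_\mu^\lambda/a,\ K_\sigma^\lambda/b,\ a(\mu+\lambda\,\id),\ b\sigma\big).
\]
Then $r^i(\theta^{a,b,\lambda})=r^i(\theta)^\lambda=0$, which is the usual variation of constants formula, cf. \cite{ALP19}. We therefore measure the error of a model by
\[
\dist(\tilde\theta):=\inf_{a,b\neq0,\ \lambda\in\R}\|\tilde\theta-\theta^{a,b,\lambda}\|.
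\]

\subsection{Identification from four paths}

The following conditions concern only the true equation.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $g$ is H\"older continuous, $g(0)=1$, and $|g|_\gamma,|K_\mu|_\gamma,|K_\sigma|_\gamma<L$.
\item[(ii)] The kernels have extensions to $[0,\infty)$ whose Laplace transforms $\cK_\mu,\cK_\sigma$ converge absolutely on a half-plane $\Re z\geq x_0\geq1$ and satisfy there
\[
|\cK_\mu(z)|\geq c|z|^{-\alpha'},\qquad c|z|^{-\alpha}\leq|\cK_\sigma(z)|\leq C|z|^{-\alpha},
\]
for some $c,C,\alpha'>0$ and $\alpha>\frac12$.
\item[(iii)] $\mu,\sigma$ are continuous on $\R$ and their restrictions to $J$ belong to $\cA$. On $J$, the function $\sigma$ is not identically zero, and $\mu$ and $\id$ are linearly independent.
\item[(iv)] The law of $\xi$ has no atoms.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:four}
Suppose Assumption~\ref{ass}. Almost surely on $\Omega_4$, there are $C<\infty$ and $\kappa>0$, depending on the four training samples, such that
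\[
\dist(\tilde\theta)\leq C\,\cL_4(\tilde\theta)^\kappa\qquad\text{for all }\tilde\theta\in\Theta.
\]
Moreover, $\cL_4(\tilde\theta)=0$ holds only if $\tilde\theta=\theta^{a,b,\lambda}$ for some $a,b,\lambda$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:four}.
\end{proof}

Since $\cL_n\leq C\dist$ on $\Theta$, it follows that $\cL_n\leq C\cL_4^\kappa$ on $\Omega_n$ for every $n$, with a further random constant. Thus a model that fits four paths also fits the test set.

The theorem also yields consistent estimation from discrete observations. For the grid of size $\Delta t\in\{2^{-l}T:l\in\mathbb N\}$, define $\cL_4^{\Delta t}$ as in \eqref{eq:loss}, with $X^i$ replaced by its piecewise constant interpolation and $M^i(\tilde\sigma)$ by its left-point Riemann sums.

\begin{corollary}\label{cor:grid}
Suppose Assumption~\ref{ass}, and let $\theta_{\Delta t}$ minimize $\cL_4^{\Delta t}$ over $\Theta$ up to an error $\Delta t$. Almost surely on $\Omega_4$, there are $C<\infty$ and $\kappa>0$ with $\dist(\theta_{\Delta t})\leq C(\Delta t)^\kappa$ for all such $\Delta t$.
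\end{corollary}

\begin{proof}
See Appendix~\ref{sec:rest}.
\end{proof}

\subsection{Fewer paths}

The number four cannot be lowered.

\begin{theorem}\label{thm:fewer}
Suppose Assumption~\ref{ass}, and let $\Theta_0\subset\Theta$ consist of the models with $\tilde\mu=\mu$ and $\tilde\sigma=\sigma$.
\begin{enumerate}
\item[(i)] Almost surely on $\Omega_2$, there is $\tilde\theta\in\Theta_0$ with $\cL_2(\tilde\theta)=0$ and $\dist(\tilde\theta)>0$.
\item[(ii)] Almost surely on $\Omega_3$, there are $\theta_k\in\Theta_0$, numbers $x_k\to\infty$ and $c,C>0$ such that
\[
\cL_3(\theta_k)\leq Ce^{-Tx_k}\qquad\text{and}\qquad\dist(\theta_k)\geq cx_k^{-2}.
\]
\item[(iii)] Almost surely on $\Omega_3$, the only zero of $\cL_3$ in $\Theta_0$ is $\theta$.
\end{enumerate}
The models in (i) and (ii) differ from $\theta$ by smooth functions.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:rest}.
\end{proof}

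\subsection{Comparison to the simulation loss}

In \cite{BPS}, the model is solved with the observed noise and its solution is compared to the observed path. In continuous time, Theorem~\ref{thm:four} has no analogue for this loss. To see this, take $\tilde K_\mu=\tilde K_\sigma=1$, $\tilde\mu=0$ and $\tilde\sigma=\id$, and train only the initial curve. For all $\tilde g\in C^1([0,T])$ with $\tilde g(0)=1$, the solutions are given pathwise by
\begin{equation}\label{eq:gbm}
\tilde X^i_t(\tilde g)=\frac{\xi^i}{W^i_t}\Big(1+\int_0^tW^i_s\tilde g'(s)\dd s\Big),\qquad W^i_t:=e^{-B^i_t+t/2}.
\end{equation}

\begin{proposition}\label{prop:memory}
Let $n\in\mathbb N$, $\gamma<\frac12$ and $\bP(\xi=0)=0$. Almost surely, for all continuous paths $y^1,\dots,y^n$ with $y_0^i=\xi^i$, there are $g_k\in C^1([0,T])$ with $g_k(0)=1$ such that $g_k\to1$ in the $\gamma$-H\"older norm and $\max_{i\leq n}\|\tilde X^i(g_k)-y^i\|_\infty\to0$.
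\end{proposition}

\begin{proof}
See Appendix~\ref{sec:rest}.
\end{proof}

On fresh noise these models converge to a geometric Brownian motion, whatever the training paths were. The mechanism is the drift correction familiar from Wong--Zakai approximations, cf. \cite{Sus91}. There is no conflict with the stability results of \cite{BPS}, which concern deterministic parameters.

\begin{remark}
Our results concern scalar equations with time-homogeneous analytic coefficients, and models without the latent lift of \cite{BPS}. The exponent $\kappa$ is not explicit. We do not know whether Theorem~\ref{thm:fewer}(iii) extends, up to the symmetry, to unknown coefficients.
\end{remark}

\section{Examples}\label{sec:examples}

The scalar test equations in \cite[Section~3]{BPS} have a Gaussian initial value and $K_\mu=K_\sigma=K$. We write $\cK$ for the Laplace transform of $K$ and take $L$ large.

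\subsection{Disturbed pendulum equation}

The nonlinear pendulum has $K(t)=t$, $\mu(y)=-\sin y$ and $\sigma(y)=0.4y$. Since $\cK(z)=z^{-2}$, Assumption~\ref{ass} holds for every $J$. The paths are bounded, so almost surely our results apply with $J=[-l,l]$ for all large integers $l$.

\subsection{Rough Heston equation and a discontinuous kernel}

Let $\mu(y)=2-y$, $\sigma(y)=\sqrt{|y|}$ and $J\subset(0,\infty)$. For the rough Heston kernel, $\cK(z)$ is a multiple of $z^{-0.6}$. For the kernel that jumps from $1$ to $-1$ at time $T/4$, we have $\cK(z)=(1-2e^{-zT/4})/z$. Assumption~\ref{ass} holds in both cases. Hence four strictly positive paths determine the equation, without prior knowledge of the singularity or of the jump.

\subsection{Linear drift}

The linear pendulum and the Ornstein--Uhlenbeck example have $\mu=c\,\id$, which Assumption~\ref{ass} excludes. This exclusion is necessary. The choice $\lambda=-c$ removes the drift, and then the drift kernel can be changed arbitrarily without affecting any path.

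\appendix

\section{Proofs}\label{sec:proofs}

Under Assumption~\ref{ass}, we always condition on the initial values. By analyticity and Assumption~\ref{ass}(iv), we may assume that they are distinct, nonzero interior points of $J$ with $\sigma(\xi^i)\neq0$, that the ratios $\mu(\xi^i)/\xi^i$ are distinct, and that $\mu''(\xi^i)\neq0$ unless $\mu$ is affine on $J$. Constants may depend on these points and change from line to line.

\subsection{Localization and basic estimates}

For each $i$, choose $\mu_i,\sigma_i\in C_b^\infty(\R)$ with $\inf|\sigma_i|>0$ that agree with $\mu,\sigma$ on a neighbourhood of $\xi^i$. Let $Y^i$ solve \eqref{eq:SVE} with these coefficients and the input $(\xi^i,B^i)$. The $Y^i$ are independent. By Gr\"onwall's lemma for convolution inequalities, $Y^i=X^i$ until $X^i$ leaves its neighbourhood. Let $\Omega^S\subset\Omega_4$ be the event that none of the four paths has done so by time $S$. It suffices to prove Theorem~\ref{thm:four} on $\Omega^S$ for each rational $S\in(0,T]$, which we now fix.

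Write $z=x+\ii\omega$ and $\hat k(z):=\int_0^Se^{-zs}k(s)\dd s$. For $x\geq x_0$,
\begin{equation}\label{eq:trunc}
|\widehat{k*k'}-\hat k\,\widehat{k'}|\leq e^{-xS}\|k\|_1\|k'\|_1,\qquad|\hat K_\mu-\cK_\mu|+|\hat K_\sigma-\cK_\sigma|\leq Ce^{-xS}.
\end{equation}
Fix $0<\beta<\min\{\gamma,\alpha-\frac12\}$ such that $g$ is $\beta$-H\"older continuous. For a process $U$ on $[0,S]$ and $p\geq2$, put
\[
[U]_p:=\|U_0\|_{L^p(\Omega)}+\sup_{s<t}(t-s)^{-\beta}\|U_t-U_s\|_{L^p(\Omega)},
\]
so that $[UU']_p\leq C[U]_{2p}[U']_{2p}$. For $x\geq1$ and $U_0=0$, we have
\begin{equation}\label{eq:osc}
|\hat k(z)|\leq C|k|_\gamma(|\omega|^{-\gamma}+e^{-xS}),\qquad\|\hat U(z)\|_{L^p(\Omega)}\leq C[U]_p\,|z|^{-\beta}/x.
\end{equation}
Indeed, with $s_0=\pi/|\omega|$ and $k$ set to zero after time $S$,
\[
(1+e^{-xs_0})\hat k(z)=\int_0^{S+s_0}e^{-zs}\big(k(s)-k(s-s_0)\big)\dd s.
\]
This gives the first bound, and the second for $|\omega|>x$. For $|\omega|\leq x$, use $\|U_s\|_{L^p(\Omega)}\leq[U]_ps^\beta$.

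Let $p_n(t):=t^{n-1}/(n-1)!$ and fix an integer $n_0\geq\max\{\alpha,\alpha'\}+2$; note that $n_0\geq3$. A holomorphic function that is $O(|z|^{-2})$ on a right half-plane is the Laplace transform of a continuous function on $[0,\infty)$. Applied to $z^{-n_0}/\cK_\sigma(z)$, this gives a real continuous function $K^-$ with
\begin{equation}\label{eq:inverse}
K_\sigma*K^-=p_{n_0}.
\end{equation}
Hence every smooth $\psi$ supported in $[0,S]$ equals $K_\sigma*h$ for some $h$ with $\|h\|_\infty\leq C\|\psi^{(n_0)}\|_\infty$.

Until the end of Appendix~\ref{sec:anti}, we fix $i$ and write $(\xi,B,Y)$ for $(\xi^i,B^i,Y^i)$. For deterministic $h$ with $\|h\|_\infty\leq1$, let $Y^h$ solve the equation of $Y$ with $\xi g$ replaced by $\xi g+K_\sigma*h$. Equivalently, $Y^h$ solves the unperturbed equation driven by $B^h:=B+\int_0^\cdot h_s/\sigma_i(Y^h_s)\dd s$. Girsanov's theorem, uniqueness and the Cauchy--Schwarz inequality give, for measurable sets $A$ of paths,
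\begin{equation}\label{eq:girsanov}
\bP\big((Y,B)\in A\big)^2\leq C\,\bP\big((Y^h,B^h)\in A\big).
\end{equation}
By Plancherel's theorem, $\|K_\sigma-K_\sigma(\cdot-s)\|_2\leq Cs^\beta$. The Burkholder--Davis--Gundy and Minkowski inequalities thus yield, for progressively measurable $u,v$,
\begin{equation}\label{eq:bdg}
\Big[K_\mu*u+\int_0^\cdot K_\sigma(\cdot-s)v_s\dd B_s\Big]_p\leq C_p\sup_s\big(\|u_s\|_{L^p(\Omega)}+\|v_s\|_{L^p(\Omega)}\big).
\end{equation}
In particular $[Y^h]_p\leq C_p$, and $Y$ has $\beta/2$-H\"older continuous paths. Gr\"onwall's lemma with the kernel $|K_\mu|+K_\sigma^2$, followed by \eqref{eq:bdg}, shows that for $\psi=K_\sigma*(h-h')$,
\begin{equation}\label{eq:diff}
Y^h-Y^{h'}=\psi+E,\qquad E_0=0,\qquad[E]_p\leq C_p\|\psi\|_\infty.
\end{equation}

\subsection{Two anticoncentration estimates}\label{sec:anti}

Fix a smooth function $0\leq\chi\leq1$ that is positive exactly on $(0,1)$. The first estimate concerns a single frequency.

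\begin{lemma}\label{lem:one}
Let $\mathcal V$ be a finite-dimensional space of complex $C^3$-functions whose first three derivatives are bounded, and suppose that $\|f\|_\xi:=|f'(\xi)|+|f''(\xi)|$ is a norm on $\mathcal V$. For every $A>0$ there is $C$ such that
\[
\bP\big(|c_0+\widehat{f(Y)}(z)|<|z|^{-C}\|f\|_\xi\big)\leq|z|^{-A}
\]
for all $f\in\mathcal V$, $c_0\in\bC$ and $z$ with $x\geq1$ and $|z|\geq C$.
\end{lemma}

\begin{proof}
Let $\|f\|_\xi=1$ and $w:=\min\{1/x,|z|^{-\beta/2}\}$. Take a smooth $2\pi$-periodic function $0\leq\phi\leq1$, supported in $\{\cos\geq\frac12\}$, with $\phi(0)=1$. Put $\psi(s):=\chi(s/w)\phi(\omega s)$. On the support of $\psi$ we have $\Re e^{-zs}\geq1/(2e)$. The function $y\mapsto\int_0^1\chi(s)^2\phi(ys)^2\dd s$ is continuous and positive, with a positive limit at $\pm\infty$. Hence
\[
|\hat\psi(z)|\geq cw\qquad\text{and}\qquad|\widehat{\psi^2}(z)|\geq cw.
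\]
Let $N:=\lceil|z|^{2A+1}\rceil$ and $\epsilon:=|z|^{-2A-n_0-2}$. For $0\leq k\leq N$ and large $|z|$, we have $k\epsilon\psi=K_\sigma*h_k$ with $\|h_k\|_\infty\leq1$. Set $Z_k:=c_0+\widehat{f(Y^{h_k})}(z)$. We claim that, in every $L^p(\Omega)$ and uniformly in $k$,
\begin{equation}\label{eq:differences}
\begin{aligned}
Z_{k+1}-Z_k&=\epsilon f'(\xi)\hat\psi(z)+O(\epsilon w|z|^{-\beta^2/2}),\\
Z_{k+1}-2Z_k+Z_{k-1}&=\epsilon^2f''(\xi)\widehat{\psi^2}(z)+O(\epsilon^2w|z|^{-\beta^2/2}).
\end{aligned}
\end{equation}

By \eqref{eq:diff}, $D_\pm:=Y^{h_{k\pm1}}-Y^{h_k}=\pm\epsilon\psi+E_\pm$ with $[E_\pm]_p\leq C_p\epsilon$. By Taylor's formula with integral remainder, the first and second differences of $f(Y^{h_k})$ are
\[
FD_+\qquad\text{and}\qquad f'(Y^{h_k})(D_++D_-)+F_+D_+^2+F_-D_-^2.
\]
Here $F$ and $F_\pm$ are bounded in every $[\cdot]_p$ and start at $f'(\xi)$ and $f''(\xi)/2$, respectively. The same formula for $\mu_i$ and $\sigma_i$, together with Gr\"onwall's lemma and \eqref{eq:bdg}, gives $[D_++D_-]_p\leq C_p\epsilon^2$. After subtracting the main terms and dividing by $\epsilon$ or $\epsilon^2$, every remaining term has the form $U$, $\psi U$ or $\psi^2U$, with $U_0=0$ and $[U]_p\leq C_p$. By \eqref{eq:osc}, the first form has a transform of order $|z|^{-\beta}/x\leq w|z|^{-\beta/2}$. The other two have transforms of order $w^{1+\beta}$. This proves \eqref{eq:differences}.

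Apply Markov's inequality with large $p$, and multiply all $Z_k$ by a suitable constant of modulus one. Outside an event of probability $1/(N+1)$, either all first differences or all second differences of $\Re Z_k$ are at least $\delta:=c\epsilon^2w$. In both cases at most two indices satisfy $|Z_k|<\delta/4$. Thus $\sum_k\bP(|Z_k|<\delta/4)\leq3$, and \eqref{eq:girsanov} gives $\bP(|Z_0|<\delta/4)\leq CN^{-1/2}$.
\end{proof}

The second estimate uses many frequencies, so that it survives a union bound over a net of coefficients. Put $\nu:=\beta/20$, $q:=5n_0$ and $\tau:=\nu S/q$. For a large power $R$ of two, let
\[
x:=\frac{q\log R}{S},\qquad N:=\lceil\log^2R\rceil,\qquad m:=\lceil R^\nu\rceil,\qquad z_j:=x+\ii jR\quad(1\leq j\leq N).
\]
Thus $e^{-xS}=R^{-q}$ and $e^{-x\tau}=R^{-\nu}$. Let $\chi_k(s):=\chi(ms/\tau-k)$ for $0\leq k<m$.

A \textit{test} at $z_j$ consists of a functional $\Phi$ of $(Y,B)$, a scale $\varrho$ and a function $G$, of one of the following types. In both, $c_0\in\bC$ is arbitrary.
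\begin{enumerate}
\item[(I)] For $f_1,f_2\in\cA$, complex numbers with $|v_1|,|v_2|\leq R^{-\beta}$, and $u:=v_2/\cK_\sigma(z_j)$,
\begin{gather*}
\Phi=c_0+\hat Y(z_j)-v_1\widehat{f_1(Y)}(z_j)-v_2\int_0^Se^{-z_js}f_2(Y_s)\dd B_s,\\
\varrho=(1+|u|)\cK_\sigma(z_j),\qquad G=\frac{1-uf_2/\sigma_i}{1+|u|}.
\end{gather*}
\item[(II)] For $F\in C^4(J;\bC)$,
\[
\Phi=c_0+\widehat{F(Y)}(z_j),\qquad\varrho=\|F\|_{C^4(J)}+R^{-n_0},\qquad G=F'/\varrho.
\]
\end{enumerate}
In both cases $|\varrho|\geq R^{-n_0}$, and the functions $G$ are uniformly Lipschitz continuous. We say that $Y$ \textit{passes} the test if
\[
|\Phi|\leq R^{-3n_0}\quad\text{and}\quad\max_k|\Gamma_k|>R^{-3\nu},\qquad\text{where }\Gamma_k:=\int_0^\tau\chi_k(s)e^{-xs}G(Y_s)\dd s.
\]
A \textit{list} contains at most one test at each $z_j$.

\begin{lemma}\label{lem:many}
Fix $C_0$ and consider at most $e^{C_0N}$ deterministic lists, with all tests of the same type. The probability that $Y$ passes at least $N/4$ tests of one of these lists is at most $CR^{-8\nu}$, where $C$ does not depend on $R$ or on the lists.
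\end{lemma}

\begin{proof}
We may assume that $R$ is large. Let $t_{jk}$ be independent, uniform on $[-1,1]$ and independent of $B$, and put
\[
P(s):=\sum_{j,k}t_{jk}\chi_k(s)\cos(jRs),\qquad\epsilon:=R^{-n_0-1}.
\]
For type I let $h:=\epsilon P$. For type II choose $h$ with $K_\sigma*h=\epsilon P$ by \eqref{eq:inverse}. In both cases $\|h\|_\infty\leq1$, and we put $\psi:=K_\sigma*h$. Let $\Phi^h$ and $\Gamma_k^h$ denote $\Phi$ and $\Gamma_k$ evaluated at $(Y^h,B^h)$.

First fix the $t_{jk}$. Below, $O(\delta)$ denotes a term dominated by a random variable of $L^2(\Omega)$-norm at most $C\delta$, where this variable is the same for all tests at $z_j$. To obtain such domination, we bound each term that is linear in $f_1$, $f_2$ or $F$ on the basis functions $e_l$. This costs at most a factor $(1+|l|)^2$, and \eqref{eq:fourier} allows us to sum over $l$.

For type II, Taylor's formula, \eqref{eq:diff} and \eqref{eq:osc} give
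\[
\Phi^h-\Phi=\epsilon\varrho\,\widehat{G(Y)P}(z_j)+\varrho\,O(\epsilon NR^{-\beta}+\epsilon^2N^2).
\]

For type I, note that $|\hat\chi_k(x_0+\ii y)|\leq C_lm^{-1}(1+|y|/m)^{-l}$ for every $l$. Laplace inversion on $\Re z=x_0$, split at $|y|=R/2$, gives $\|K_\sigma*(\chi_k\cos(jR\,\cdot))\|_\infty\leq CR^{-\alpha}$. Hence, for every $j$,
\[
\|\psi\|_\infty\leq C\epsilon NmR^{-\alpha}\leq\epsilon|\cK_\sigma(z_j)|R^{2\nu}.
\]
By \eqref{eq:trunc}, \eqref{eq:osc} and \eqref{eq:diff}, the three integrals in $\Phi$ change by
\[
\epsilon\cK_\sigma(z_j)\hat P(z_j)+O\big(\epsilon NR^{-q}+R^{-\beta}\|\psi\|_\infty\big),\qquad O(\|\psi\|_\infty),\qquad\epsilon\,\widehat{\tfrac{f_2}{\sigma_i}(Y)P}(z_j)+O(\|\psi\|_\infty),
\]
respectively. Since $|v_1|,|v_2|\leq R^{-\beta}$, we obtain for both types
\[
\Phi^h-\Phi=\epsilon\varrho\big(\widehat{G(Y)P}(z_j)+O(R^{2\nu-\beta})\big).
\]

Now write the cosines in $P$ as exponentials. The non-oscillating part of $\widehat{G(Y)P}(z_j)$ is $\frac12\sum_kt_{jk}\Gamma_k$. There are at most $2Nm$ other terms. Each oscillates at a nonzero multiple of $R$, and is $O(mR^{-\beta})$ by \eqref{eq:osc}. Therefore
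\[
\Phi^h-\Phi=\epsilon\varrho\Big(\frac12\sum_kt_{jk}\Gamma_k+O(R^{-17\nu})\Big).
\]
Also $\max_k|\Gamma^h_k-\Gamma_k|\leq C\int_0^S|Y^h_s-Y_s|\dd s=O(R^{-1})$. By Chebyshev's inequality, outside an event of probability $R^{-16\nu}$, both error terms are at most $R^{-8\nu}$ for all $j$ and all tests in the lists.

Finally, let the $t_{jk}$ be random. Outside the exceptional event, $Y^h$ can pass a test at $z_j$ only if
\[
\max_k|\Gamma_k|\geq\tfrac12R^{-3\nu}\qquad\text{and}\qquad\Big|\frac{\Phi}{\epsilon\varrho}+\frac12\sum_kt_{jk}\Gamma_k\Big|\leq2R^{-8\nu}.
\]
Given $B$, these conditions have probability at most $CR^{-5\nu}$, and they are independent for the different tests of one list. Thus $Y^h$ passes $N/4$ tests of some list with probability at most
\[
R^{-16\nu}+e^{C_0N}2^N(CR^{-5\nu})^{N/4}\leq2R^{-16\nu}.
\]
Averaging \eqref{eq:girsanov} over the $t_{jk}$ completes the proof.
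\end{proof}

\subsection{Deconvolution from four paths}

From now on, constants may depend on the training samples.

\begin{lemma}\label{lem:minors}
Almost surely on $\Omega^S$, the following holds.
\begin{enumerate}
\item[(i)] If $\mu$ is not affine on $J$, the $4\times4$ matrix with rows $(\xi^i,1,\hat X^i(z),\widehat{\mu(X^i)}(z))$ has a determinant of modulus at least $z^{-C}$ for all large integers $z$.
\item[(ii)] For every $z$ with sufficiently large real part, the $4\times3$ matrix $\mathcal F(z)$ with rows $(\xi^i,\hat X^i(z),\widehat{\mu(X^i)}(z))$ has a $3\times3$ minor of modulus at least $|z|^{-C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu$ is affine on $J$, its intercept is nonzero. As $|\hat1(z)|\geq c/|z|$ for $\Re z\geq1$, we may then use the rows $(\xi^i,1,\hat X^i)$ in (ii). We replace $X^i$ by $Y^i$. In every case, the rows are independent, and their entries are entire functions bounded on $\Re z\geq0$. The first $k_0\in\{1,2\}$ columns are constant. Let $D_k$ be the leading $k\times k$ minor, so that $D_{k_0}$ is a nonzero constant. Lemma~\ref{lem:one} applies with $\mathcal V=\operatorname{span}(\id)$ in the affine case, and with $\mathcal V=\operatorname{span}(\id,\mu)$ otherwise.

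Choose a set $\Lambda\subset\{\Re z\geq1\}$ that contains the positive integers and satisfies $\sum_{w\in\Lambda}|w|^{-5}<\infty$, such that every $z$ with $\Re z\geq2$ lies within $1/|w|$ of some $w\in\Lambda$. For $k>k_0$, expansion along the last row gives $D_k(w)=c_0+\widehat{f(Y^k)}(w)$. Here $c_0$ and $f\in\mathcal V$ depend only on the first $k-1$ paths, and $\|f\|_{\xi^k}\geq c|D_{k-1}(w)|$. Lemma~\ref{lem:one} with $A=5$, the Borel--Cantelli lemma and induction on $k$ yield
\begin{equation}\label{eq:grid}
|D_k(w)|\geq|w|^{-C}\qquad\text{for all large }w\in\Lambda.
\end{equation}
This proves (i).

By \eqref{eq:grid} and Jensen's formula on the unit disc about $w$, the function $D_k$ has at most $C$ zeros within distance $2/|w|$ of $w$. Divide $D_k$ by the Blaschke product of these zeros for the smaller disc, and apply Harnack's inequality to the logarithm of the modulus of the quotient. If $\delta_k(z)$ is the distance from $z$ to the zeros of $D_k$, we obtain
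\begin{equation}\label{eq:loj}
|D_k(z)|\geq|z|^{-C}\min\{1,\delta_k(z)\}^C\qquad\text{for large }\Re z.
\end{equation}
The count also shows that the zeros $\zeta$ with $\Re\zeta\geq2$ satisfy $\sum|\zeta|^{-5}<\infty$.

Let $s_k(z)$ be the largest modulus of a $k\times k$ minor taken from the first $k+1$ rows and the first $k$ columns. We show by induction that $s_k(z)\geq|z|^{-C}$ for large $\Re z$. This is clear for $k=k_0$. Let $k_0<k\leq3$, and let $\zeta$ be a zero of $D_k$. Take a minor that realizes $s_{k-1}(\zeta)$, and adjoin row $k+1$ and column $k$. The new minor equals $c_0+\widehat{f(Y^{k+1})}(\zeta)$ with $\|f\|_{\xi^{k+1}}\geq cs_{k-1}(\zeta)$, where $\zeta,c_0,f$ depend only on the first $k$ paths. Conditionally on these paths, Lemma~\ref{lem:one} and the Borel--Cantelli lemma give $s_k(\zeta)\geq|\zeta|^{-C_1}$ at all zeros with large real part.

The minors are Lipschitz continuous on $\Re z\geq1$. Hence a polynomial lower bound for $s_k(z)$ persists whenever $\delta_k(z)\leq|z|^{-C_1-1}$. At all other points, use $s_k\geq|D_k|$ and \eqref{eq:loj}. The case $k=3$ is (ii).
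\end{proof}

\begin{lemma}\label{lem:deconv}
Almost surely on $\Omega^S$, there are $n$ and $C$ such that, for all $k_1,k_2,k_3\in L^1(0,T)$,
\[
\max_{l\leq3}\|p_n*k_l\|_\infty\leq C\max_{i\leq4}\big\|1*\big(\xi^ik_1+k_2*X^i+k_3*\mu(X^i)\big)\big\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $d_1,\dots,d_4$ be the maximal minors of $\mathcal F$, on a half-plane $\mathbb H$ where Lemma~\ref{lem:minors}(ii) holds. We construct a B\'ezout identity as in \cite{Hor67}. The functions $\phi_j:=\bar d_j/\sum_l|d_l|^2$ and their first derivatives grow at most polynomially. For large $n$, the area integrals
\[
b_{jl}(z):=\frac1\pi\int_{\mathbb H}\frac{z^n}{\zeta^n}\,\frac{(\phi_j\bar\partial\phi_l)(\zeta)}{z-\zeta}\dd A(\zeta)
\]
are $O(|z|^n)$ and solve $\bar\partial b_{jl}=\phi_j\bar\partial\phi_l$. Since $\sum_l\phi_ld_l=1$, the functions $h_j:=\phi_j+\sum_l(b_{jl}-b_{lj})d_l$ are holomorphic and satisfy $\sum_jh_jd_j=1$. By Cramer's rule, $\mathcal F$ has a holomorphic left inverse $\mathcal H$ of polynomial growth. For large $n$, $z^{-n}\mathcal H(z)$ is the Laplace transform of a continuous matrix function $\mathbf H$ on $[0,\infty)$.

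Let $\mathbf F$ be the matrix of measures on $[0,T]$ with rows $(\xi^i\delta_0,X^i_t\dd t,\mu(X^i_t)\dd t)$. Its restriction to $[0,S]$ has Laplace transform $\mathcal F$. Thus $\mathbf H*\mathbf F=p_nI-\mathbf E$, where $\mathbf E$ vanishes on $[0,S]$. If $lS>T$, then $\mathbf E^{*l}=0$ on $[0,T]$, and hence
\[
\Big(\sum_{j=0}^{l-1}\mathbf E^{*j}*p_n^{*(l-1-j)}\Big)*\mathbf H*\mathbf F=p_{nl}I\qquad\text{on }[0,T].
\]
Apply this identity to $1*(k_1,k_2,k_3)^\top$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}\label{sec:four}

We use two standard facts. The functions in $\cA$ have uniformly bounded holomorphic extensions to the $1/(2L)$-neighbourhood of $J$. Hence, if $J'\subset J$ is a nondegenerate interval, the two-constants theorem and Cauchy's estimates give $\kappa>0$ with
\begin{equation}\label{eq:small}
\|f\|_{C^4(J)}\leq C\|f\|_{J'}^\kappa,
\end{equation}
uniformly over sums $f$ of an element of $\cA$ and an element of a bounded subset of $\operatorname{span}(1,\id,\mu,\sigma)$. Second, rounding Taylor coefficients at finitely many points gives an $R^{-q}$-net $\mathcal N\subset\cA$ for the $C^4(J)$-norm with $\log|\mathcal N|\leq C\log^2R$. We include $\sigma$ in $\mathcal N$.

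We work on $\Omega^S$ and let $\cL_4(\tilde\theta)\leq\eta$ with $\eta>0$. As $\dist$ is bounded on $\Theta$, we may assume that $\eta$ is small. No constant below depends on $\tilde\theta$ or $\eta$, and $\kappa>0$ may decrease from line to line.

\smallskip
\noindent\textit{Step 1: Leaving out one path.}
Let $R$ be the largest power of two with $\eta\leq R^{-q}$. For $f_1,f_2\in\mathcal N$ and $v\in V:=\{(v_0,v_1,v_2)\in\bC^3:|v_1|,|v_2|<R^{-\beta}\}$, put
\[
\Phi^i_j(v):=\hat Y^i(z_j)-v_0\xi^i-v_1\widehat{f_1(Y^i)}(z_j)-v_2\int_0^Se^{-z_js}f_2(Y^i_s)\dd B^i_s.
\]
Enumerate the rational points of $V$. Let $v^{ij}$ be the first one with $|\Phi^l_j(v)|<R^{2-q}$ for all three indices $l\neq i$, if there is one. For each pair $(f_1,f_2)$, this choice depends neither on $B^i$ nor on $\tilde\theta$.

Now take $f_1,f_2$ within $R^{-q}$ of $\tilde\mu,\tilde\sigma$. Let $\tilde v$ be the vector of the transforms of $\tilde g,\tilde K_\mu,\tilde K_\sigma$ at $z_j$. It belongs to $V$ by \eqref{eq:osc}. Transforming \eqref{eq:loss}, and using \eqref{eq:trunc} and integration by parts, we get
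\[
|\Phi^l_j(\tilde v)|\leq C|z_j|R^{-q}<R^{2-q},\qquad l=1,\dots,4.
\]
So all $v^{ij}$ exist. The linear parts of the affine maps $\Phi^1_j,\dots,\Phi^4_j$ are four linear forms on $\bC^3$. One of them, with index $i=i(j)$, is therefore a combination of the others with coefficients of modulus at most one. Evaluating this relation at $v^{ij}-\tilde v$ gives
\begin{equation}\label{eq:loo}
|\Phi^l_j(v^{ij})|\leq7R^{2-q}\qquad\text{for all }l=1,\dots,4.
\end{equation}
Some index $i$ equals $i(j)$ for at least $N/4$ values of $j$.

\smallskip
\noindent\textit{Step 2: The diffusion coefficient.}
For each $i$ and $(f_1,f_2)\in\mathcal N^2$, the functionals $\Phi^i_j(v^{ij})$ form a list of tests of type I for $Y^i$. These lists are independent of $B^i$. By Lemma~\ref{lem:many} and the Borel--Cantelli lemma, almost surely and for all large $R$, no $Y^i$ passes $N/4$ tests of one of its lists. The exceptional set does not depend on $\tilde\theta$.

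By Step 1, there are thus $i,j$ such that \eqref{eq:loo} holds and the corresponding test has $\max_k|\Gamma_k|\leq R^{-3\nu}$. Since $\int\chi_ke^{-xs}\dd s\geq cR^{-2\nu}$, a weighted mean of $G(Y^i)$ over the support of each $\chi_k$ has modulus at most $CR^{-\nu}$. The H\"older continuity of $Y^i$ gives
\begin{equation}\label{eq:symbol}
\|G\|_{J_i}\leq C\delta,\qquad\text{where }\delta:=R^{-\nu\beta/2}\text{ and }J_i:=Y^i([0,\tau]).
\end{equation}
The four intervals $J_i$ do not depend on $R$, and they are almost surely nondegenerate. Otherwise $\hat Y^i(z)-\xi^i\hat1(z)$ would decay exponentially along the integers, contrary to Lemma~\ref{lem:one}.

For type I, \eqref{eq:symbol} gives $\|\sigma-uf_2\|_{J_i}\leq C\delta(1+|u|)$. Since $\sigma(\xi^i)\neq0$, this forces $|u|\geq c$. With $b:=\Re(1/u)$, we deduce from \eqref{eq:small} that
\begin{equation}\label{eq:sigma}
\|\tilde\sigma-b\sigma\|_{C^4(J)}\leq C\eta^\kappa,\qquad|b|\leq C.
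\end{equation}

\smallskip
\noindent\textit{Step 3: The drift coefficient.}
By \eqref{eq:sigma}, the model $(\tilde g,\tilde K_\mu,b\tilde K_\sigma,\tilde\mu,\sigma)$ has loss at most $C\eta^\kappa$. We repeat Step 1 for this model and this bound, with $f_2=\sigma$. The identity $r^l(\theta)=0$ allows us to eliminate the stochastic integral. For $v\in V$ and $u:=v_2/\cK_\sigma(z_j)$, we have $|u|\leq R^{n_0}$ and
\begin{equation}\label{eq:elim}
\big|\Phi^l_j(v)-\widehat{F(Y^l)}(z_j)+(v_0-u\hat g(z_j))\xi^l\big|\leq R^{n_0+2-q},
\end{equation}
where
\[
F:=\varphi-v_1f_1,\qquad\varphi:=(1-u)\,\id+u\cK_\mu(z_j)\mu.
\]
Fix $y_0\in J$. For $v=v^{ij}$, regard $\widehat{F(Y^i)}(z_j)-(v_0-u\hat g(z_j))\xi^i$ as a test of type II with the function $F-F(y_0)$. These tests are again independent of $B^i$, and $n_0+2-q<-3n_0$. As in Step 2, we find $i,j$ for which \eqref{eq:loo} and \eqref{eq:symbol} hold. Put $\rho:=\|\varphi'\|_J+|v_1|$. Since $\varphi$ lies in a fixed finite-dimensional space, \eqref{eq:symbol} implies
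\begin{equation}\label{eq:drift}
\|\varphi'-v_1f_1'\|_{J_i}\leq C\delta(\rho+R^{-n_0}).
\end{equation}

We claim that $\rho\geq R^{-n_0}$. We have $\|F-\varphi(y_0)\|_J\leq C\rho$. Use \eqref{eq:loo} and \eqref{eq:elim} for $l=1,2$ and eliminate $v_0-u\hat g(z_j)$. Since $\xi^1\neq\xi^2$ and $|\hat1(z_j)|\geq c/|z_j|$, this gives
\[
\|\varphi\|_J\leq C|z_j|(\rho+R^{-3n_0}).
\]
On the other hand, the linear independence of $\id$ and $\mu$ gives
\[
\|\varphi\|_J\geq c\big(|1-u|+|u\cK_\mu(z_j)|\big)\geq c|z_j|^{-\alpha'}.
\]
The claim follows, because $|z_j|\leq2NR$ and $n_0\geq\alpha'+2$.

By analyticity, $\|\cdot\|_{J_i}$ and $\|\cdot\|_J$ are equivalent norms on $\operatorname{span}(1,\mu')$. So \eqref{eq:drift} yields $\rho\leq C|v_1|+C\delta\rho$, and thus $\rho\leq C|v_1|$. Divide \eqref{eq:drift} by $|v_1|$, take real parts, integrate and apply \eqref{eq:small}. We obtain real numbers $a_0,a_1,a$ with
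\begin{equation}\label{eq:mu}
\|\tilde\mu-a_0-a_1\id-a\mu\|_{C^4(J)}\leq C\eta^\kappa,\qquad|a_0|+|a_1|+|a|\leq C.
\end{equation}
If $\mu$ is affine on $J$, then $1\in\operatorname{span}(\id,\mu)$, and we take $a_0=0$.

\smallskip
\noindent\textit{Step 4: The constant $a_0$.}
The model $(\tilde g,\tilde K_\mu,\tilde K_\sigma,a_0+a_1\id+a\mu,b\sigma)$ has loss at most $\eta':=C\eta^\kappa$. Let $r^i$ be its residuals. Put $Qk:=k-a_1\tilde K_\mu*k$ and
\[
d_g:=Qg-\tilde g,\qquad d_\mu:=QK_\mu-a\tilde K_\mu,\qquad d_\sigma:=QK_\sigma-b\tilde K_\sigma.
\]
Subtracting $Qr^i(\theta)=0$ gives
\[
r^i=1*\big(\xi^id_g+d_\mu*\mu(X^i)-a_0\tilde K_\mu*1\big)+d_\sigma*M^i(\sigma).
\]
We convolve with $K_\sigma$ and use $r^i(\theta)=0$ once more to get
\begin{equation}\label{eq:linear}
K_\sigma*r^i=1*\big(\xi^ik_1+k_2*X^i+k_3*\mu(X^i)+k_4\big),
\end{equation}
where
\[
k_1=K_\sigma*d_g-g*d_\sigma,\quad k_2=d_\sigma,\quad k_3=K_\sigma*d_\mu-K_\mu*d_\sigma,\quad k_4=-a_0K_\sigma*\tilde K_\mu*1.
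\]

Suppose that $\mu$ is not affine, and transform \eqref{eq:linear} at $z=\lceil S^{-1}\log(1/\eta')\rceil$. By \eqref{eq:trunc} and Lemma~\ref{lem:minors}(i), $|\hat k_l(z)|\leq z^C\eta'$ for all $l$. The cases $l=2,3$ give $|\hat d_\mu(z)|\leq z^C\eta'$, that is,
\[
\big|\cK_\mu(z)-(a_1\cK_\mu(z)+a)\widehat{\tilde K_\mu}(z)\big|\leq z^C\eta'.
\]
Hence $|\widehat{\tilde K_\mu}(z)|\geq cz^{-\alpha'}$, and the case $l=4$ gives $|a_0|\leq z^C\eta'\leq\sqrt{\eta'}$. After decreasing $\kappa$, we may therefore take $a_0=0$ in \eqref{eq:mu} and \eqref{eq:linear} in all cases.

\smallskip
\noindent\textit{Step 5: The kernels and the initial curve.}
Apply Lemma~\ref{lem:deconv} to \eqref{eq:linear}, and remove the factor $K_\sigma$ by \eqref{eq:inverse}. For some $n$, each $d\in\{d_g,d_\mu,d_\sigma\}$ then satisfies $\|p_n*d\|_\infty\leq C\eta^\kappa$. Moreover, $|d|_\gamma\leq C$. The convolution of $d$ with $(h^{-1}\mathbf 1_{[0,h]})^{*n}$ equals $h^{-n}$ times the $n$-th backward difference of $p_n*d$. Thus $\|d\|_1\leq C(h^\gamma+h^{-n}\eta^\kappa)$. Optimizing over $h$ and decreasing $\kappa$ gives
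\begin{equation}\label{eq:d}
\|d_g\|_1+\|d_\mu\|_1+\|d_\sigma\|_1\leq C\eta^\kappa.
\end{equation}

We have $\int_0^t|\tilde K_\mu|\dd s\leq Lt^\gamma$. So there is $t>0$, independent of $\tilde\theta$, with $\int_0^t|QK_\mu|\dd s\geq\frac12\int_0^t|K_\mu|\dd s$. The right-hand side is positive, since $\cK_\mu$ does not decay exponentially. Thus \eqref{eq:d} forces $|a|\geq c$, and $\lambda:=a_1/a$ is bounded. Now
\[
d_\mu=K_\mu-a\tilde K_\mu-\lambda K_\mu*(a\tilde K_\mu),\qquad\text{so that}\qquad\|a\tilde K_\mu-K_\mu^\lambda\|_1=\|d_\mu^\lambda\|_1\leq C\eta^\kappa.
\]
Consequently $\|Qk-k^\lambda\|_1\leq C\eta^\kappa\|k\|_1$, and \eqref{eq:d} yields
\[
\|\tilde g-g^\lambda\|_1+\|b\tilde K_\sigma-K_\sigma^\lambda\|_1\leq C\eta^\kappa.
\]
As $\|K_\sigma^\lambda\|_1\geq c$, we also get $|b|\geq c$. Together with \eqref{eq:sigma} and \eqref{eq:mu}, this proves $\|\tilde\theta-\theta^{a,b,\lambda}\|\leq C\eta^\kappa$. The triple $(a,b,\lambda)$ stays in a compact subset of $(\R\setminus\{0\})^2\times\R$, so the last assertion of the theorem follows by letting $\eta\to0$. \qed

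\subsection{Remaining proofs}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
On $\Omega_4$, the paths agree with the solutions of the equation with periodically extended coefficients. By \eqref{eq:bdg} with $S=T$, these solutions are bounded in every $[\cdot]_p$. By Doob's inequality and the Brownian modulus of continuity, the uniform error of the Riemann sums for the integrand $e_l$ has $L^2(\Omega)$-norm at most $C(1+|l|)(\Delta t)^\beta$. The $L^1(0,T)$-error of the interpolated paths is of order $(\Delta t)^\beta$ as well. By \eqref{eq:fourier} and the Borel--Cantelli lemma, $\sup_\Theta|\cL_4^{\Delta t}-\cL_4|\leq C(\Delta t)^{\beta/2}$ almost surely on $\Omega_4$. Since $\theta\in\Theta$, we get $\cL_4(\theta_{\Delta t})\leq C(\Delta t)^{\beta/2}$, and Theorem~\ref{thm:four} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fewer}]
Write $\tilde\theta=\theta+(k_0,k_1,k_2,0,0)$. If $\epsilon=\|\tilde\theta-\theta^{a,b,\lambda}\|$ is small, Assumption~\ref{ass}(iii) gives $|a-1|+|b-1|+|\lambda|\leq C\epsilon$, and thus $\|\theta^{a,b,\lambda}-\theta\|\leq C\epsilon$. Hence
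\begin{equation}\label{eq:lower}
\dist(\tilde\theta)\geq c\sum_l\|k_l\|_1\qquad\text{on }\Theta_0.
\end{equation}
Below, $\mu$ and $\sigma$ stand for their periodic extensions. With $A^i=(A^i_0,A^i_1,A^i_2):=(\xi^i,1*\mu(X^i),M^i(\sigma))$, the residuals are $r^i=-\sum_lk_l*A^i_l$.

(i) Let $\phi$ be smooth, zero on $(-\infty,0]$ and positive on $(0,T]$. Take $k$ to be a small multiple of $\phi*(A^1\times A^2)$, where the cross product is formed with convolution as multiplication. Then $\tilde\theta\in\Theta_0$ and $r^1=r^2=0$. The component $k_2$ is a multiple of $\phi*1*1*(\xi^1\mu(X^2)-\xi^2\mu(X^1))$. It is not zero, because the last factor is continuous and nonzero at time $0$. Now apply \eqref{eq:lower}.

(ii) For $x>0$, consider the continuous function
\[
D(x):=\det\Big(\xi^i,\ \int_0^Te^{-xs}\dd A^i_1(s),\ \int_0^Te^{-xs}\dd A^i_2(s)\Big)_{i\leq3}.
\]
Let $c_i\neq0$ be the cofactors of the third column in a matrix whose first two columns are $(\xi^i)$ and $(\mu(\xi^i))$. Put $W:=\sum_ic_i\sigma(\xi^i)B^i$. By continuity of the paths and It\^o's isometry,
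\[
x^{3/2}D(x)-\sqrt x\int_{x^{-2}}^{x^{-1/2}}e^{-xs}\dd W_s\to0\quad\text{in probability as }x\to\infty.
\]
Along a sufficiently sparse sequence, the convergence is almost sure and the intervals of integration are disjoint. The subtracted terms are then independent centred Gaussian variables whose variances have a positive limit. Therefore, almost surely,
\begin{equation}\label{eq:signs}
\limsup_{x\to\infty}x^{3/2}D(x)=\infty\qquad\text{and}\qquad\liminf_{x\to\infty}x^{3/2}D(x)=-\infty.
\end{equation}
So $D$ has arbitrarily large zeros $x$. At such a zero, take a real unit vector $(v_0,v_1,v_2)$ in the kernel of the matrix, and put
\[
k_0(t):=\frac{v_0}{x}\big(e^{x(t-T)}-e^{-xT}\big),\qquad k_l(t):=\frac{v_l}{x}e^{x(t-T)},\quad l=1,2.
\]
For large $x$ we have $\tilde\theta\in\Theta_0$, and $\dist(\tilde\theta)\geq cx^{-2}$ by \eqref{eq:lower}. With $Z^i:=v_1A^i_1+v_2A^i_2$, the choice of $v$ gives
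\[
\frac{\mathrm d}{\mathrm dt}r^i(t)=\frac{e^{-xT}}{x}\Big(v_0\xi^i+e^{xt}\int_t^Te^{-xs}\dd Z^i_s\Big),\qquad i\leq3.
\]
By integration by parts, the bracket is bounded by $|\xi^i|+2\|Z^i\|_\infty$. Thus $\cL_3(\tilde\theta)\leq Ce^{-xT}$.

(iii) Extend the $A^i$ as constants after time $T$, and let $\mathbf D$ be their determinant with respect to convolution. Its Laplace transform is $x^{-3}D(x)$. By \eqref{eq:signs}, $\mathbf D$ does not vanish identically on any interval $[0,t]$ with $t>0$. If $\cL_3(\tilde\theta)=0$, Cramer's rule gives $\mathbf D*k_l=0$ on $[0,T]$. By Titchmarsh's theorem \cite{Tit26}, the infima of supports add under convolution, so $k_l=0$ almost everywhere on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Let $u_1,\dots,u_n$ be polynomials with rational coefficients, and let $V:=\sum_i\int_0^\cdot u_i\dd B^i$. Extend $V$ and $W^i$ continuously by constants outside $[0,T]$, and put
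\[
\phi_h(t):=\frac1h\int_t^{t+h}(V_s-V_{s-h})\dd s,\qquad g_h:=1+\phi_h-\phi_h(0).
\]
Then $g_h\in C^1([0,T])$. Since $V$ is H\"older continuous of some order larger than $\gamma$, we have $g_h\to1$ in the $\gamma$-H\"older norm as $h\to0$. A change of variables gives, uniformly in $t$,
\[
\int_0^tW^i_sg_h'(s)\dd s=-\frac1h\int_0^t(W^i_{s+h}-W^i_s)(V_{s+h}-V_s)\dd s+o(1).
\]
For continuous semimartingales, such regularized covariations converge to the bracket, uniformly in probability \cite{RV95}. So the right-hand side tends to $-\langle W^i,V\rangle_t=\int_0^tW^i_su_i(s)\dd s$, almost surely along a subsequence. One null set suffices for the countably many choices of $(u_1,\dots,u_n)$.

As $W^i>0$, these limits are dense among the $n$-tuples of continuous functions vanishing at $0$. In particular, they approximate $(y^iW^i/\xi^i-1)_{i\leq n}$. The claim follows from \eqref{eq:gbm} and a diagonal argument.
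\end{proof}

\end{document}
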